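# On the Optimal Extrapolation of Cyclic Alternating Least-Squares Beyond Two Views

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far momentum can accelerate alternating least-squares (ALS) with more than two blocks. For two-view canonical correlation analysis (CCA), one momentum step per sweep improves the dependence on the gap $\rho$ from $1/\rho$ to about $1/\sqrt\rho$. We consider exact cyclic block minimization of a least-squares loss with convex block penalties, where each squared term involves at most $q$ blocks. We show that momentum with power-law memory, applied only between unmodified sweeps, reaches error $O(T^{-1-2/q})$ after a prescribed number $T$ of sweeps. Under quadratic growth with a known constant $\rho$, it needs $O(\rho^{-q/(q+2)}\log(1/\epsilon))$ sweeps. For every fixed $q\ge3$, both rates are worst-case optimal among methods that combine whole iterates with scalar weights, including Anderson acceleration. For three views the exponent is therefore $3/5$. We also classify periodic update orders: on unpenalized problems, such methods guarantee the square-root rate exactly when the order, read cyclically, equals its own reversal. For multi-view CCA we obtain a global rate for components shared by all views, and a local rate for the one-component sum-of-correlations problem.

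## 1 Introduction

Alternating least-squares fits a model with several groups of variables by regressing on one group at a time. It underlies solvers for CCA (Wang et al., 2016) and multi-view CCA (Kettenring, 1971; Chu and Watterson, 1993), as well as backfitting, Dykstra's algorithm and coordinate descent for the Lasso. Formally, given $A_j\in\mathbb R^{n\times d_j}$, $b\in\mathbb R^n$ and closed proper convex penalties $f_j$, consider

$$\min_{x=(x_1,\dots,x_m)}\ F(x)=\frac12\Big\|\sum_{j=1}^mA_jx_j-b\Big\|^2+\sum_{j=1}^mf_j(x_j).\tag{1}$$

A *sweep* $x=\mathcal S(y)$ computes, for $j=1,\dots,m$ in turn,

$$x_j\in\arg\min_\xi\ \frac12\Big\|\sum_{l<j}A_lx_l+A_j\xi+\sum_{l>j}A_ly_l-b\Big\|^2+f_j(\xi).$$

We assume throughout that these minima and the minimum $F^*$ of (1) are attained. The problem has *coupling order* $q$, where $2\le q\le m$, if every row of $A=[A_1,\dots,A_m]$ is nonzero in at most $q$ blocks. One can always take $q=m$, and sparse data may allow $q\ll m$.

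Up to normalization, ALS for CCA is the case $m=2$ with $b=0$ and ridge penalties. Xu and Li (2021) showed that this sweep can be accelerated without being changed. Their accALS adds momentum once per sweep and has a nearly square-root dependence on the singular value gap. We ask what this principle gives for more views.

To make the question precise, an *extrapolation method* starts from $x^0$, picks $y^t$ in the affine hull of $x^0,\dots,x^{t-1}$, and computes $x^t=\mathcal S(y^t)$. After $T$ sweeps it outputs a point in the affine hull of $x^0,\dots,x^T$. The weights are scalars shared by all blocks, and they may depend on the data in any way. Heavy-ball and Nesterov momentum, Chebyshev iteration, Anderson acceleration and GMRES applied to the sweep all belong to this class.

In this work we determine the best rate of the class.

- We give an extrapolation method, *fracALS*, with error $O(q^3T^{-1-2/q})$ on every problem (1). The constant does not depend on $m$ or on the dimensions (Theorem 3.1).
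- For each $q\ge3$, no extrapolation method improves on this rate by more than a factor depending on $q$, even without penalties (Theorem 5.1).
- On unpenalized problems, a periodic update order admits the square-root rate if and only if it is reversible (Theorem 5.2).

These results concern the sweep as it is. Methods that replace it, for example by damped parallel updates, can reach $O(T^{-2})$.

Section 2 reviews earlier work. Section 3 presents and analyzes the algorithm. Section 4 reduces its memory and applies it to multi-view CCA. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Related Work

For two-view CCA, square-root dependence on the gap is obtained by shift-and-invert preconditioning (Wang et al., 2016; Allen-Zhu and Li, 2017) and by momentum (Xu and Li, 2021). Aguié et al. (2026) sharpened the analysis of the inexact momentum power method, and Zheng and Chen (2026) study polynomial acceleration of alternating projections.

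The closest result to ours is that of Chambolle and Pock (2015). They showed that the extrapolation of Beck and Teboulle (2009) accelerates alternating descent on (1) to $O(T^{-2})$ when the quadratic interactions are pairwise, which is the case $q=2$. Our proof starts from the same kind of one-sweep inequality and the same telescoping argument.

For general coupling, plain cyclic minimization has an $O(1/T)$ guarantee (Hong et al., 2017). The accelerated guarantees that we know change the iteration. They use random or parallel updates (Fercoq and Richtárik, 2015), full gradients and greedy block selection (Guminov et al., 2021), or extrapolated partial gradients (Lin et al., 2023). A forward-and-backward sweep also works when only one block is nonsmooth (Li et al., 2019). Extrapolating the unmodified sweep is effective in practice, and its non-real spectrum is a recognized obstacle to analysis (De Sterck and He, 2021; Bertrand and Massias, 2021). We know of no earlier dimension-free bound with an exponent better than $1/T$ for this approach on (1) with $q\ge3$ and general penalties.

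Several of our tools come from elsewhere. Swartworth et al. (2023) characterized the numerical ranges of products of projections by a sinusoidal spiral, and the eigenvalues in our cyclic hard instance lie on such a spiral. For linear iterations, it is classical that a corner of the spectrum governs polynomial acceleration (Nevanlinna, 1993). Yarotsky (2025) used corners and long memory to accelerate stochastic gradient descent on quadratics. Our weights are damped fractional integration weights (Lubich, 1986), and our frequency-domain argument is in the spirit of Lessard et al. (2016).

## 3 Proposed Algorithm and Analysis

We first explain why ordinary momentum fails, and then present the algorithm and its rate.

### 3.1 Algorithm

After rescaling, the accALS update reads $y^{t+1}=(1+\beta)\mathcal S(y^t)-\beta y^{t-1}$, and its square-root rate requires $\beta\to1$ as the gap closes. For a linear sweep, this recursion is stable only for eigenvalues in the ellipse with semi-axes $1$ and $(1-\beta)/(1+\beta)$. The ellipse collapses to a real segment as $\beta\to1$. With three coupled blocks the sweep can have non-real eigenvalues (Section 5), and the recursion then diverges.

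Ordinary momentum accumulates past displacements with nearly equal weights. We instead give a displacement of age $i$ a weight of order $i^{2/q-1}$. Put

$$\nu=\frac2q,\qquad r=1-\frac1T,\qquad w_0=1,\qquad w_i=r\,\frac{i-1+\nu}{i}\,w_{i-1},$$

so that $\sum_{i\ge0}w_i\zeta^i=(1-r\zeta)^{-\nu}$.

**Algorithm 1: fracALS**

**Input:** starting point $x^0$, coupling order $q$, number of sweeps $T$.

For $t=1,\dots,T$, with $\tau_t=(t+1)/2$:

1. Form the momentum point $u^t=x^0+\frac1{2q}\sum_{i=1}^{t-1}w_ih^{t-i}$.
2. Extrapolate to $y^t=(1-1/\tau_t)\,x^{t-1}+u^t/\tau_t$.
3. Run a plain sweep $x^t=\mathcal S(y^t)$.
4. Record $h^t=\tau_t(x^t-y^t)$.

**Output:** $x^T$.

### 3.2 Analysis

**Notions and notations.** Distances are measured in the whitened seminorm $\|x\|_D^2=\sum_j\|A_jx_j\|^2$. Let $d(x)$ be the distance from $x$ to the set of minimizers. The problem has *gap* $\rho\in(0,1]$ if

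$$F(x)-F^*\ge\tfrac\rho2\,d(x)^2\quad\text{for all }x.$$

Suppose that there are no penalties, and let $Q_j$ be the orthogonal projector onto $\mathrm{range}(A_j)^\perp$. Updating block $j$ then maps the residual $R=Ax-b$ to $Q_jR$. The gap condition is equivalent to

$$\textstyle\sum_j(I-Q_j)\succeq\rho I\quad\text{on }\mathrm{range}(A).\tag{2}$$

To see this, replace each $A_j$ by an orthonormal basis of its range. Then $\|\cdot\|_D$ is Euclidean and the sum in (2) equals $AA^\top$. For two views, the gap is one minus the largest canonical correlation that is below one.

For each row $e$ of $A$, fix blocks $j_1<\dots<j_q$ that include all blocks in which the row is nonzero. For any $x$, let $\bar x\in\mathbb R^{q\times n}$ have entries $\bar x_{ke}=(A_{j_k}x_{j_k})_e$. Matrices carry the Frobenius inner product, so $\|\bar x\|=\|x\|_D$ and $\mathbf 1^\top\bar x=(Ax)^\top$.

Let $\mathcal Z$ be the space of $q\times n$ matrices whose columns sum to zero, and let $\Pi$ be the orthogonal projector onto it. Let $\tilde x\in\mathcal Z$ be obtained from $\bar x$ by changing only its first row. Finally, let $U$ be the $q\times q$ matrix with ones strictly above the diagonal and zeros elsewhere, and let $G$ be the restriction of $-\Pi U$ to $\mathcal Z$.

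**Theorem 3.1.** *For every problem (1) of coupling order $q$, every $x^0$ and every $T\ge1$, Algorithm 1 satisfies*

$$F(x^T)-F^*\le\frac{18\,q^3\,d(x^0)^2}{T^{1+2/q}}.$$

*If the problem has gap $\rho$, a run with $T=\lceil(144q^3/\rho)^{q/(q+2)}\rceil$ divides $F-F^*$ by at least four. For $\epsilon\le1/2$, restarting therefore reduces $F-F^*$ by a factor $\epsilon$ in*

$$O\big((q^3/\rho)^{q/(q+2)}\log(1/\epsilon)\big)$$

*sweeps. The same conclusions hold for any weights $\hat w_i$ with $\sum_{i=1}^{T-1}|\hat w_i-w_i|\le2/q$.*

The proof uses three lemmas. The first describes a single sweep.

**Lemma 3.2.** *If $x=\mathcal S(y)$, then for every $z$,*

$$F(x)-F(z)\le\langle U(\bar x-\bar y),\bar x-\bar z\rangle-\tfrac12\|\mathbf 1^\top(\bar x-\bar z)\|^2.$$

*Proof.* Let $R=Ax-b$. The residual just after the update of block $j$ is $R_j=R-\sum_{l>j}A_l(x_l-y_l)$. Optimality gives $-A_j^\top R_j\in\partial f_j(x_j)$, so

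$$f_j(x_j)-f_j(z_j)\le-\langle R_j,A_j(x_j-z_j)\rangle.$$

The quadratic parts of $F(x)$ and $F(z)$ differ by $\langle R,A(x-z)\rangle-\frac12\|A(x-z)\|^2$. Adding these relations gives

$$F(x)-F(z)\le\sum_{j<l}\langle A_l(x_l-y_l),A_j(x_j-z_j)\rangle-\tfrac12\|A(x-z)\|^2.$$

Written row by row, this is the claim. □

The second lemma isolates the non-symmetric part of the sweep.

**Lemma 3.3.** *The operator $G$ is normal, with eigenvalues*

$$g_l=\tfrac12-\tfrac{\mathrm i}2\cot(\pi l/q),\qquad l=1,\dots,q-1.$$

*In particular, $G+G^\top=I$ and $\|G\|\le q/4$. Moreover, for all $h$ and $v$,*

$$\langle U\bar h,\bar v\rangle-\tfrac12\|\mathbf 1^\top\bar v\|^2\le-\langle G\tilde h,\tilde v\rangle+\frac{q-1}{2q}\|\tilde h\|^2.$$

*Proof.* Let $\omega=e^{2\pi\mathrm i/q}$. The vectors $\xi_l=(\omega^{lk})_{k=1}^q$, $1\le l<q$, form an orthogonal basis of the complexification of $\mathbf 1^\perp$. Summing a geometric series gives

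$$U\xi_l=\frac{\omega^l}{1-\omega^l}(\xi_l-\mathbf 1).$$

Since $G$ acts column by column, its eigenvalues are $\omega^l/(\omega^l-1)=g_l$. Also $|g_l|\le1/(2\sin(\pi/q))\le q/4$.

The first column of $U$ vanishes, so $U\bar h=U\tilde h$. The first row of this matrix is $-\tilde h_1$, where $\tilde h_1$ is the first row of $\tilde h$. The matrix $\bar v$ is $\tilde v$ with $\sigma=\mathbf 1^\top\bar v$ added to its first row. The left side of the claimed inequality therefore equals

$$-\langle G\tilde h,\tilde v\rangle-\langle\tilde h_1,\sigma\rangle-\tfrac12\|\sigma\|^2\le-\langle G\tilde h,\tilde v\rangle+\tfrac12\|\tilde h_1\|^2.$$

The rows of $\tilde h$ sum to zero, so Cauchy–Schwarz gives $\|\tilde h_1\|^2\le(q-1)(\|\tilde h\|^2-\|\tilde h_1\|^2)$. Rearranging finishes the proof. □

The eigenvalues of $G$ have arguments of size at most $\pi/2-\pi/q$. The weights $w_i$ shift the phase of each frequency by less than $\pi/q$. The two angles add up to less than $\pi/2$, which is the reason for choosing $\nu=2/q$. The third lemma makes this quantitative.

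**Lemma 3.4.** *For all $a^1,\dots,a^T\in\mathcal Z$,*

$$\sum_{t=1}^T\sum_{i=0}^{t-1}w_i\langle Ga^t,a^{t-i}\rangle\ge\frac{T^{\nu-1}}{2\pi e}\Big\|\sum_{t=1}^Ta^t\Big\|^2.$$

*Proof.* Expand in an orthonormal eigenbasis of $G$. It suffices to bound $J=\mathrm{Re}\sum_{t,i}w_i\,g_l\,a^t\,\overline{a^{t-i}}$ for complex scalars $a^t$. Let $\hat a(\zeta)=\sum_ta^t\zeta^t$, and let $\oint$ denote the average over the unit circle. By Parseval's identity,

$$J=\oint\mathrm{Re}(g_ls^{-\nu})\,|\hat a(\zeta)|^2,\qquad s=1-r/\zeta.$$

Write $s=|s|e^{\mathrm i\vartheta}$, where $|\vartheta|<\pi/2$ and $|s|\ge1/T$. Then

$$\begin{aligned}
2\,\mathrm{Re}(g_ls^{-\nu})&\ge|s|^{-\nu}\big(\cos\nu\vartheta-\cot(\pi/q)\sin\nu|\vartheta|\big)\\
&=|s|^{-\nu}\,\frac{\sin\big(\frac\pi q(1-2|\vartheta|/\pi)\big)}{\sin(\pi/q)}\\
&\ge|s|^{-\nu}(1-2|\vartheta|/\pi)\ \ge\ \tfrac2\pi|s|^{-\nu}\cos\vartheta,
\end{aligned}$$

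where the second inequality uses the concavity of the sine. Since $\nu\le1$,

$$|s|^{-\nu}\cos\vartheta=|s|^{1-\nu}\,\mathrm{Re}(1/s)\ge T^{\nu-1}\,\mathrm{Re}(1/s).$$

Applying Parseval's identity again,

$$J\ge\frac{T^{\nu-1}}{2\pi}\Big(\sum_t|a^t|^2+\sum_{t,t'}r^{|t-t'|}a^t\,\overline{a^{t'}}\Big).$$

Cut each of the $T-1$ links of the path $1,\dots,T$ independently with probability $1-r$. The double sum is the expectation of $\sum_I|\sum_{t\in I}a^t|^2$, where $I$ ranges over the resulting intervals. No link is cut with probability $r^{T-1}\ge1/e$. Hence the double sum is at least $|\sum_ta^t|^2/e$. □

**Proof of Theorem 3.1.** Fix a minimizer $x^*$ and put $\Delta_t=F(x^t)-F^*$. Define

$$z^t=(1-1/\tau_t)x^{t-1}+x^*/\tau_t,\qquad v^t=\tau_t(x^t-z^t),\qquad v^0=x^0-x^*.$$

The algorithm gives $v^t=h^t+u^t-x^*$, that is,

$$v^t=v^0+\Big(1-\frac1{2q}\Big)h^t+\frac1{2q}\sum_{i=0}^{t-1}w_ih^{t-i}.\tag{3}$$

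Apply Lemma 3.2 with $z=z^t$, multiply by $\tau_t^2$, and use the convexity of $F$:

$$\tau_t^2\Delta_t-\tau_t(\tau_t-1)\Delta_{t-1}\le\langle U\bar h^t,\bar v^t\rangle-\tfrac12\|\mathbf 1^\top\bar v^t\|^2.$$

For $t=1$ the term with $\Delta_0$ is absent, because $z^1=x^*$. By Lemma 3.3 and (3), the right side is at most

$$-\langle G\tilde h^t,\tilde v^0\rangle-\frac1{4q}\|\tilde h^t\|^2-\frac1{2q}\sum_{i=0}^{t-1}w_i\langle G\tilde h^t,\tilde h^{t-i}\rangle.$$

Sum over $t$, using $\tau_t(\tau_t-1)\le\tau_{t-1}^2$ and Lemma 3.4. With $S=\sum_t\tilde h^t$, we obtain

$$\tau_T^2\Delta_T\le\|G^\top\tilde v^0\|\,\|S\|-\frac{T^{\nu-1}}{4\pi eq}\|S\|^2-\frac1{4q}\sum_t\|\tilde h^t\|^2.\tag{4}$$

If the algorithm uses the weights $\hat w_i$, the right side of (4) increases by at most

$$\frac1{2q}\|G\|\sum_i|\hat w_i-w_i|\sum_t\|\tilde h^t\|^2\le\frac1{4q}\sum_t\|\tilde h^t\|^2,$$

which its last term absorbs. In either case, maximizing over $\|S\|$ gives

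$$\tau_T^2\Delta_T\le\pi e\,q\,T^{1-\nu}\|G^\top\tilde v^0\|^2.$$

By normality, $\|G^\top\tilde v^0\|^2=\|\Pi U\bar v^0\|^2\le\frac{q^2}2\|v^0\|_D^2$. Since $\tau_T\ge T/2$ and $2\pi e<18$, taking the infimum over $x^*$ proves the first bound. The restart bound follows from $d(x^0)^2\le2\Delta_0/\rho$. □

**Remark 1.** For three views the error is $O(T^{-5/3})$, and a constant-factor reduction costs $O(\rho^{-3/5})$ sweeps. Table 1 compares the rates.

**Table 1:** Rates with unmodified cyclic sweeps. Factors depending on $m$ or $q$ are omitted.

| Method | Setting | Error after $T$ sweeps | Sweeps per digit |
|---|---|---|---|
| Plain ALS | any $q$ | $O(1/T)$ | $O(1/\rho)$ |
| accALS (Xu and Li, 2021) | two-view CCA | – | $\tilde O(\rho^{-1/2})$ |
| Chambolle and Pock (2015) | $q=2$ | $O(T^{-2})$ | $O(\rho^{-1/2})$, by restarting |
| fracALS (Theorem 3.1) | any $q$ | $O(T^{-1-2/q})$ | $O(\rho^{-q/(q+2)})$ |
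| Any extrapolation (Theorem 5.1) | $q\ge3$ | $\Omega(T^{-1-2/q})$ | $\Omega(\rho^{-q/(q+2)})$ |

**Remark 2.** The number of blocks does not enter Theorem 3.1. It thus covers cyclic coordinate descent for the Lasso and for nonnegative least-squares, in any fixed coordinate order, when every sample has at most $q$ nonzero features.

## 4 Practical Implementation

As written, Algorithm 1 stores every $h^t$. A few ordinary momentum buffers suffice, by the sum-of-exponentials technique from numerical fractional calculus (Jiang et al., 2017).

**Proposition 4.1.** *The guarantees of Theorem 3.1 can be attained with $O(\log^2(qT))$ stored vectors and as many vector operations per sweep.*

*Proof.* Weights of the form $\hat w_i=\sum_kc_k(r\xi_k)^i$ are realized by buffers

$$B_k^1=0,\qquad B_k^{t+1}=r\xi_k(B_k^t+h^t),\qquad u^t=x^0+\frac1{2q}\sum_kc_kB_k^t.$$

For $q=2$, one buffer is exact. For $q\ge3$, we have $w_i=r^i\,\mathbb E\,\xi^i$ with $\xi\sim\mathrm{Beta}(\nu,1-\nu)$.

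Split $[0,1]$ at the points $1-2^{-j}$, $1\le j\le\lceil\log_2T\rceil$. On each interval, apply $K$-point Gauss quadrature for this Beta measure. For $i\le T$, we have $|z^i|\le e$ on the complex disc with the same center as the interval and three times its radius. By Cauchy's estimate, the Taylor polynomial of degree $2K-1$ approximates $\xi^i$ on the interval to within $\frac32e\,9^{-K}$.

The quadrature has positive weights and integrates that polynomial exactly. Hence $|\hat w_i-w_i|\le3e\,9^{-K}$, and $K=1+\lceil\log_9(qT)\rceil$ meets the tolerance of Theorem 3.1. □

We now turn to CCA with views $X_j\in\mathbb R^{d_j\times n}$, taking $q=m$. Let $P_j$ be the orthogonal projector onto the row space of $X_j$, so that applying $P_j$ is one regression. The intersection $\mathcal U$ of these row spaces consists of the components shared by all views.

**Corollary 4.2.** *Suppose that every eigenvalue of $\sum_jP_j$ other than $m$ is at most $m-\rho$, where $\rho\in(0,1]$. From any $v\in\mathbb R^n$, restarted fracALS with $\mathcal S=P_m\cdots P_1$ finds $\hat v$ with*

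$$\|\hat v-P_{\mathcal U}v\|\le\epsilon\|v-P_{\mathcal U}v\|$$

*in $O((m^3/\rho)^{m/(m+2)}\log(1/\epsilon))$ sweeps.*

*Proof.* Take $A_j=I-P_j$, $b=-v$, $x^0=0$ and no penalties. A sweep maps the residual $R$ to $P_m\cdots P_1R$. All other steps are affine combinations, so the algorithm can be run on residuals alone. Here $F-F^*=\frac12\|R-P_{\mathcal U}v\|^2$, and (2) holds. □

For imperfectly correlated views, put $C_{jl}=\frac1nX_jX_l^\top$ for $j\ne l$, and $C_{jj}=\frac1nX_jX_j^\top+r_jI\succ0$. The sum-of-correlations problem maximizes $\sum_{j<l}\phi_j^\top C_{jl}\phi_l$ subject to $\phi_j^\top C_{jj}\phi_j=1$. Its ALS sweep replaces each $\phi_j$ in turn by the normalization of $C_{jj}^{-1}\sum_{l\ne j}C_{jl}\phi_l$.

**Corollary 4.3.** *Let $\phi^*$ be feasible, with $\sum_{l\ne j}C_{jl}\phi_l^*=\mu_jC_{jj}\phi_j^*$ and $\mu_j>0$ for all $j$. Suppose that, for some $\rho\in(0,1]$ and all $x$ tangent to the constraints at $\phi^*$,*

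$$F(x):=\tfrac12\sum_j\mu_jx_j^\top C_{jj}x_j-\sum_{j<l}x_j^\top C_{jl}x_l\ \ge\ \tfrac\rho2\sum_j\mu_jx_j^\top C_{jj}x_j.$$

*From any feasible point sufficiently close to $\phi^*$, restarted fracALS converges linearly to $\phi^*$. It gains a constant factor every $O((m^3/\rho)^{m/(m+2)})$ sweeps.*

*Proof.* On the tangent space, $F$ is a positive definite quadratic. It therefore has the form (1), with gap $\rho$.

Along tangent directions, the derivative of the update of block $j$ is the $C_{jj}$-orthogonal tangent projection of $\mu_j^{-1}C_{jj}^{-1}\sum_{l\ne j}C_{jl}x_l$. This is the minimizer of $F$ over $x_j$.

One run of Algorithm 1 is thus a smooth map on the constraint set near $\phi^*$. It fixes $\phi^*$, and its derivative is the same run applied to $F$. By Theorem 3.1, this derivative has norm at most $1/2$ with respect to the norm $\sqrt F$. The map is therefore a local contraction with factor $3/4$. □

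For $m=2$ and the top canonical pair, the best $\rho$ here is $(\sigma_1-\sigma_2)/\sigma_1$, the relative gap used by Xu and Li (2021).

## 5 Lower Bounds

All problems in this section are unpenalized, and their dimension may grow with $T$.

**Theorem 5.1.** *For every $q\ge3$ there are $C,c,\rho_0>0$ with the following property. For all $T\ge1$ and $0<\rho\le\rho_0$, there is a problem with $m=q$ blocks and gap $\rho$ on which the output $\hat x$ of every $T$-sweep extrapolation method started at $x^0=0$ satisfies*

$$F(\hat x)-F^*\ge\exp\big(-CT\rho^{q/(q+2)}\big)\,\big(F(x^0)-F^*\big)>0.$$

*For every $T$ there is also such a problem with $F(\hat x)-F^*\ge c\,d(x^0)^2/T^{1+2/q}>0$.*

Next we allow any periodic order. A *schedule* is a word $j_1\dots j_\ell$ that contains every block and satisfies $j_i\ne j_{i+1}$, with indices taken modulo $\ell$. Its sweep updates these blocks in order. The schedule is *reversible* if, for some integer $k_0$, we have $j_{k_0-i}=j_i$ for all $i$. Thus $12$, $1232$ and $1213$ are reversible, while $123$ and $121314$ are not.

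**Theorem 5.2.** *Fix a schedule of length $\ell$.*

*(a) If it is reversible, an extrapolation method reduces $F-F^*$ by a factor $\epsilon\le1/2$ in $O(\ell\rho^{-1/2}\log(1/\epsilon))$ sweeps on every unpenalized problem with gap $\rho$.*

*(b) Otherwise, the first bound of Theorem 5.1 holds for this schedule with $q/(q+2)$ replaced by some $\gamma>1/2$. The constants and $\gamma$ depend only on the schedule.*

Both lower bounds come from eigenvalues that approach $1$ at a nonzero angle. Let $\lambda(s)$ be analytic near $0$, with

$$\lambda(0)=1,\quad\lambda'(0)\ne0,\quad\theta:=|\arg(-\lambda'(0))|\in(0,\pi/2],\quad\gamma:=\frac{\pi}{2\pi-2\theta}.\tag{5}$$

Note that $1/2<\gamma\le1$. We use two classical facts (Ransford, 1995).

- *Bernstein–Walsh inequality.* Let $\Gamma$ be a compact connected set with more than one point. On each bounded set, polynomials of degree at most $T$ satisfy $|p|\le e^{C_1T}\max_\Gamma|p|$, with $C_1$ independent of $p$ and $T$.
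- *Two-constants theorem.* Suppose that a subharmonic function is at most $L\ge0$ in a domain and at most $0$ on part of its boundary. Then it is at most $(1-\kappa)L$ wherever that part has harmonic measure at least $\kappa$.

**Lemma 5.3.** *Assume (5), and fix a sufficiently small $s_1>0$. There are $C,\rho_0>0$ such that every real polynomial $p$ of degree at most $T$ satisfies, for $0<\rho\le\rho_0$,*

$$|p(1)|\le e^{CT\rho^\gamma}\max_{\rho\le s\le s_1}|p(\lambda(s))|.$$

*Proof.* Normalize the maximum on the right to $1$. Let $\Gamma$ be the arc $\lambda([0,s_1])$ together with its complex conjugate. Since $p$ is real,

$$M:=\max_\Gamma|p|=\max_{0\le s\le s_1}|p(\lambda(s))|\ge1.$$

The function $g=\log(|p|/M)$ is subharmonic. It is nonpositive on $\Gamma$ and at most $C_1T$ for $|z-1|\le1$.

For small $r_0$, the set $\Gamma$ cuts the disc $|z-1|<r_0$ into two parts. Write $z-1=\varrho e^{\mathrm i\varphi}$ on the right part and $z-1=-\varrho e^{\mathrm i\varphi}$ on the left part. On both parts, $\gamma|\varphi|\le\pi/2+O(\varrho)$. Consider the harmonic function

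$$B=\varrho^\gamma\cos\gamma\varphi-\varrho^{3\gamma/2}\cos(3\gamma\varphi/2).$$

If $r_0$ is small, $B$ is positive on the closure of each part except at $z=1$. Indeed, for $\gamma|\varphi|\le2\pi/5$ the first term dominates. Otherwise the second term, including its sign, is at least $0.3\varrho^{3\gamma/2}$, while the first is at least $-O(\varrho^{\gamma+1})$.

In particular, $B$ is bounded below by a positive constant on $\varrho=r_0$. The maximum principle then bounds $g$ by a constant multiple of $TB$ on each part. Hence

$$g(z)\le C_2T|z-1|^\gamma\qquad\text{for }|z-1|\le r_0.$$

For small $\rho$, it follows that $\log|p(\lambda(s))|\le\log M+C_3T\rho^\gamma$ on the complex disc $|s|\le3\rho$. This function is nonpositive on the slit $[\rho,3\rho]$. In the slit disc, the harmonic measure of the slit is at least some $\kappa>0$ throughout $[0,\rho)$. By scaling, $\kappa$ is an absolute constant. The two-constants theorem gives

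$$\log M\le(1-\kappa)(\log M+C_3T\rho^\gamma).$$

Thus $\log|p(1)|\le\log M\le C_3T\rho^\gamma/\kappa$. □

The next step is the standard duality between worst-case Krylov methods and polynomial approximation (Greenbaum and Gurvits, 1994). Write $Q=Q_{j_\ell}\cdots Q_{j_1}$ for the action of a sweep on residuals.

**Lemma 5.4.** *Assume (5). Suppose that for each small $s>0$ there is a complex matrix $A=[A_1,\dots,A_m]$ with $A_j^*A_j=I$ and $AA^*\succeq sI$, whose sweep $Q$ has the eigenvalue $\lambda(s)$. Then the first bound of Theorem 5.1 holds with exponent $\gamma$.*

*Proof.* Put $E=e^{-CT\rho^\gamma}$. By Lemma 5.3 and the minimax theorem, some probability measure $\mu$ on $[\rho,s_1]$ satisfies

$$\int|p(\lambda(s))|^2\,d\mu(s)\ge E^2$$

for all real $p$ of degree at most $T$ with $p(1)=1$. These integrals depend on finitely many moments. By Carathéodory's theorem, we may take $\mu$ to have finite support, with masses $\mu_i$.

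Take the direct sum of the corresponding matrices. Let $b=\bigoplus_i\sqrt{\mu_i}\,\xi_i$, where the $\xi_i$ are the corresponding unit eigenvectors. Identifying $\mathbb C^N$ with $\mathbb R^{2N}$ gives a real problem. It has $F^*=0$ and $F(0)=1/2$, and it has gap $\rho$ by (2). Moreover,

$$\|p(Q)b\|\ge E\,|p(1)|\qquad\text{for all real }p\text{ with }\deg p\le T.\tag{6}$$

By induction, the output of an extrapolation method has residual $-p(Q)b$ for such a polynomial with $p(1)=1$. Hence $F(\hat x)\ge E^2F(0)$. □

**Proof of Theorem 5.1.** Let $\omega=e^{2\pi\mathrm i/q}$ and $0<s\le1/2$. In $\mathbb C^2$, define

$$A_j=\begin{pmatrix}\sqrt s\\-\sqrt{1-s}\,\omega^j\end{pmatrix},\qquad \xi_j=\begin{pmatrix}\sqrt{1-s}\\ \sqrt s\,\omega^j\end{pmatrix}.$$

Then $AA^*=q\,\mathrm{diag}(s,1-s)\succeq sI$ and $Q_j=\xi_j\xi_j^*$. Since $\xi_j^*\xi_{j-1}=1-s+s\omega^{-1}$, the vector $\xi_0=\xi_q$ is an eigenvector of $Q$ with eigenvalue

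$$\lambda(s)=(1-s+s\omega^{-1})^q.$$

Here $-\lambda'(0)=q(1-\omega^{-1})$ has argument $\pi/2-\pi/q$. Thus $\gamma=q/(q+2)$, and Lemma 5.4 gives the first bound. For the second, take $\rho=\rho_0T^{-1-2/q}$ and use $F(x^0)-F^*\ge\frac\rho2d(x^0)^2$. □

**Proof of Theorem 5.2(a).** If $k_0\equiv2i+1\pmod\ell$ for some $i$, then $j_i=j_{i+1}$, which is excluded. So $\ell$ and $k_0$ are even, and there is $k\in\{1,\dots,\ell\}$ with $j_{k+i}=j_{k-i}$ for all $i$. Put

$$K=Q_{j_\ell}\cdots Q_{j_k},\qquad L=Q_{j_k}\cdots Q_{j_1},\qquad B=Q_{j_{k+\ell/2}}\cdots Q_{j_k}.$$

Then $Q=KL$ and $LK=B^\top B$, so $Q\,p(Q)=K\,p(B^\top B)\,L$ for every polynomial $p$. All $Q_j$ preserve $\mathrm{range}(A)$, and $F-F^*$ is half the squared norm of the component of the residual in this space.

Let $R$ be a unit vector in $\mathrm{range}(A)$, and put $\delta=1-\|BR\|^2$. The at most $\ell$ projections in $B$ move $R$ by steps whose squared lengths sum to $\delta$. Every block occurs in $B$, so $\|(I-Q_j)R\|^2\le\ell\delta$ for each $j$. By (2), $\rho\le\ell^2\delta$.

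On $\mathrm{range}(A)$, the spectrum of $B^\top B$ therefore lies in $[0,1-\rho/\ell^2]$. Take $p$ to be the Chebyshev polynomial of this interval, normalized by $p(1)=1$. Applying $Q\,p(Q)$ amounts to an affine combination of plain iterates, and degree $O(\ell\rho^{-1/2}\log(1/\epsilon))$ suffices. □

**Proof of Theorem 5.2(b).** Here $\ell\ge3$. We place one variable at each site $i$ of the ring $\mathbb Z_\ell$ and assign it to block $j_i$. For $a\in\mathbb C$, let

$$(N_ax)_i=a\,x_{i-1}+(1-a)\,x_{i+1}.$$

Let $M_j$ replace $x_i$ by $(1-s)(N_ax)_i$ at all sites of block $j$, and put $M(a,s)=M_{j_\ell}\cdots M_{j_1}$. For every $a$, we have $M(a,0)\mathbf 1=\mathbf 1$.

*Step 1: a random walk.* For $a\in[0,1]$, the matrix $M(a,0)$ describes one period of the following walk. The letters $j_\ell,\dots,j_1$ are read in that order. Whenever the letter equals the block of the current site, the walker jumps left with probability $a$ and right otherwise. It jumps at least once per period.

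Let $0<a<1$, and consider two walkers that always jump toward each other. They cannot cross, because neighboring sites belong to different blocks. So they meet, and they can move together afterwards. The chain therefore has a single closed class, and $1$ is an algebraically simple eigenvalue of $M(a,0)$.

Wherever this eigenvalue is simple, it continues analytically as

$$\lambda(s)=1-c(a)s+O(s^2).$$

The coefficient $c(a)$ is a ratio of partial derivatives of the characteristic polynomial. It is thus a rational function with real coefficients.

The entries of $M(a,s)\mathbf 1$ are the expectations of $(1-s)^{\#\text{jumps}}$. By first-order perturbation theory, for $0<a<1$ the value $c(a)$ is the stationary mean number of jumps per period.

*Step 2: the two endpoints.* At $a=1$, the walker started at site $\ell$ jumps at every letter. Lift the walk to $\mathbb Z$. Each step preserves the weak order of walkers, so every walker is trapped between two translates of this one. It therefore makes at least $(k-1)\ell$ jumps in $k$ periods. Hence every stationary law at $a=1$ has mean $\ell$. Limits of stationary laws are stationary, so $c(a)\to\ell$ as $a\to1$.

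At $a=0$, a walker started at $i$ jumps at every letter only if $j_{i+k}=j_{\ell-k}$ for all $k$. That would make the schedule reversible. Hence $\limsup_{a\to0}c(a)\le\ell-1$.

It follows that the rational function $c(a)-c(1-a)$ is not identically zero.

*Step 3: a Hermitian instance.* Take $a=\frac12+\mathrm i\eta$ with $\eta\ne0$ small. The eigenvalue $1$ of $M(a,0)$ is still simple. By Step 2,

$$c(a)\ne c(1-a)=c(\bar a)=\overline{c(a)},$$

so $c(a)$ is not real.

The matrix $N_a$ is Hermitian, with eigenvalues $\cos\beta+2\eta\sin\beta$ for $\beta\in2\pi\mathbb Z/\ell$. For small $\eta$ these are at most $1$. Thus $H=I-(1-s)N_a\succeq sI$ for $0<s<1$. The diagonal blocks of $H$ are identities, because neighboring sites belong to different blocks.

Let $A=H^{1/2}$, with columns grouped by block. Then $M_j$ is exact minimization of $\frac12\|Ax\|^2$ over block $j$, so $Q=AM(a,s)A^{-1}$. In particular, $\lambda(s)$ is an eigenvalue of a product of orthogonal projections. This gives $|\lambda(s)|\le1$, and hence $\mathrm{Re}\,c(a)\ge0$. So (5) holds, and Lemma 5.4 applies. □

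In the setting of Corollary 4.2, the sweep acts on a single score vector. There the restriction to extrapolation can be removed by the rotation argument of Nemirovsky (1992).

**Corollary 5.5.** *Fix $m\ge3$, and let $\rho\le\rho_0$ and $\epsilon\le1/2$. In sufficiently high dimension, every deterministic algorithm that solves the problem of Corollary 4.2 using only evaluations of $P_m\cdots P_1$ needs $\Omega(\rho^{-m/(m+2)}\log(1/\epsilon))$ evaluations in the worst case.*

*Proof.* Suppose that $T$ evaluations suffice. Take the cyclic instance satisfying (6), and put $P_j=Q_j\oplus1$, $P=P_m\cdots P_1$ and $v=b\oplus1$. Then $\|v-P_{\mathcal U}v\|=1$. Let $\mathcal K_t=\mathrm{span}(v,\dots,P^tv)$. Every $p(P)v\in\mathcal K_T$ satisfies

$$\|p(P)v-P_{\mathcal U}v\|^2\ge E^2p(1)^2+(p(1)-1)^2\ge E^2/2.$$

Present the algorithm with the vector $Vv$ and the projectors $VP_jV^\top$, where $V$ is an isometry into a larger space. This preserves the gap condition.

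Define $V$ initially only on $\mathcal K_0$. After query $t$, extend it to $\mathcal K_t$, mapping the new direction orthogonally to all queries so far. At the end, map the remaining directions orthogonally to all queries and to the output $\hat v$.

Then $V^\top$ maps query $t$ into $\mathcal K_{t-1}$, so each answer is determined at the time it is given. Also $V^\top\hat v\in\mathcal K_T$. Hence $\epsilon\ge E/\sqrt2$, where $E=e^{-CT\rho^{m/(m+2)}}$, and the claim follows. □

## 6 Conclusion

The square-root speedup of momentum ALS for two-view CCA is the first case of a general law. When each squared term couples at most $q$ blocks, the best worst-case error of an extrapolated cyclic sweep is of order $T^{-1-2/q}$. Power-law momentum attains it with arbitrary convex penalties and polylogarithmically many buffers. Without penalties, a periodic order guarantees the square-root rate exactly when it is reversible.

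The results are theoretical, and we report no experiments. We have not determined the best dependence of the constants on $q$, or the exact exponent of a general non-reversible schedule. We also leave open whether reversible schedules retain the square-root rate when several blocks carry nonsmooth penalties.

## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

Z. Allen-Zhu and Y. Li. Doubly accelerated methods for faster CCA and generalized eigendecomposition. In *ICML*, 2017.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

Q. Bertrand and M. Massias. Anderson acceleration of coordinate descent. In *AISTATS*, 2021.

A. Chambolle and T. Pock. A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. *SMAI J. Comput. Math.*, 2015.

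M. T. Chu and J. L. Watterson. On a multivariate eigenvalue problem, Part I: Algebraic theory and a power method. *SIAM J. Sci. Comput.*, 1993.

H. De Sterck and Y. He. On the asymptotic linear convergence speed of Anderson acceleration, Nesterov acceleration, and nonlinear GMRES. *SIAM J. Sci. Comput.*, 2021.

O. Fercoq and P. Richtárik. Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.*, 2015.

A. Greenbaum and L. Gurvits. Max-min properties of matrix factor norms. *SIAM J. Sci. Comput.*, 1994.

S. Guminov, P. Dvurechensky, N. Tupitsa, and A. Gasnikov. On a combination of alternating minimization and Nesterov's momentum. In *ICML*, 2021.

M. Hong, X. Wang, M. Razaviyayn, and Z.-Q. Luo. Iteration complexity analysis of block coordinate descent methods. *Math. Program.*, 2017.

S. Jiang, J. Zhang, Q. Zhang, and Z. Zhang. Fast evaluation of the Caputo fractional derivative and its applications to fractional diffusion equations. *Commun. Comput. Phys.*, 2017.

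J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika*, 1971.

L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 2016.

X. Li, D. Sun, and K.-C. Toh. A block symmetric Gauss–Seidel decomposition theorem for convex composite quadratic programming and its applications. *Math. Program.*, 2019.

C. Y. Lin, C. Song, and J. Diakonikolas. Accelerated cyclic coordinate dual averaging with extrapolation for composite convex optimization. In *ICML*, 2023.

C. Lubich. Discretized fractional calculus. *SIAM J. Math. Anal.*, 1986.

A. S. Nemirovsky. Information-based complexity of linear operator equations. *J. Complexity*, 1992.

O. Nevanlinna. *Convergence of Iterations for Linear Equations*. Birkhäuser, 1993.

T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

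W. Swartworth, D. Needell, R. Ward, M. Kong, and H. Jeong. Nearly optimal bounds for cyclic forgetting. In *NeurIPS*, 2023.

W. Wang, J. Wang, D. Garber, and N. Srebro. Efficient globally convergent stochastic optimization for canonical correlation analysis. In *NIPS*, 2016.

Z. Xu and P. Li. On the faster alternating least-squares for CCA. In *AISTATS*, 2021.

D. Yarotsky. Corner gradient descent. arXiv preprint, 2025.

D. Zheng and S. Chen. Polynomial acceleration of alternating projections: Chebyshev acceleration, convergence rates, and retractions. arXiv:2610.06150, 2026.
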